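\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\begin{document}
\title{Linear Features Match Any Nonlinear Encoder\\in Every Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear feature extraction is often observed to compete with nonlinear methods such as autoencoders. We prove a guarantee of this kind for every distribution of finite variance, in every dimension. If some encoder with $M$ possible outputs describes the data with error matrix $D\succ0$, then for each $m\ge4$ there are $m$ linear features whose residual covariance, after nonlinear reconstruction, is at most $(7m^4M)^{2/(m-3)}D$ in the positive semidefinite order. The same features therefore predict every linear function of the data almost as well as the encoder does. A matching converse shows that the number of features needed for a loss factor $t>1$ is $2\log M/\log t+O_t(\log\log M)$. In comparison, principal component analysis, Gaussian projections, and Gram-Schmidt Functional Reduction (Yaghooti, Raviv, and Sinopoli) can require $\Omega(M)$ features. Our features come from a change to the last of these methods: the top residual eigenvector is added to all existing features with random signs, instead of becoming a new feature. The analysis rests on a new inequality for orthogonal martingales. For bounded data we also give a version that works from samples, in time polynomial in $M$, without knowing the encoder it competes with.
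\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{L}{inear} feature extraction replaces a data vector $X\in\bR^d$ by a shorter vector $VX\in\bR^m$. Such features are cheap to compute and easy to interpret. The redundancy in real data, however, is usually nonlinear, and a nonlinear encoder can adapt to it freely. This raises a basic question: how much is lost by insisting that the features be linear?

Yaghooti, Raviv, and Sinopoli~\cite{YRS} gave evidence that little is lost. Their \emph{Gram-Schmidt Functional Reduction} (GFR) removes from $X$ its projection on nonlinear functions of the current features, and takes the top eigenvector of the remaining covariance matrix as the next feature. Progress is measured by the top eigenvalue of that matrix, called the \emph{residual variance}. In their experiments GFR needs far fewer features than principal component analysis (PCA), and is competitive with autoencoders. Their theorem for GFR bounds the conditional entropy of discrete data at the moment the algorithm stops, but it does not bound the number of features extracted by then. They ask which kinds of redundancy the method can handle, whether discreteness can be dropped, and how many samples are needed.

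We study these questions against a benchmark that covers every kind of redundancy. Let $\hat X$ be \emph{any} approximation of $X$ that takes at most $M$ values, and let $D=\bE[(X-\hat X)(X-\hat X)^\intercal]$. It may come from a clustering, a compression algorithm, or a neural network with a quantized bottleneck. Let $\Sigma(V)$ be the covariance matrix of $X-\bE[X|VX]$. Our main theorem provides a matrix $V$ with $m$ rows such that
\begin{equation}\label{eq:intro}
\Sigma(V)\preceq(7m^4M)^{2/(m-3)}\,D
\end{equation}
(one more row is used if $D$ is singular). In particular, $O(\gamma^{-1}\log(2M/\gamma))$ features give $\Sigma(V)\preceq(1+\gamma)D$ for $0<\gamma\le1$. With asymptotically one linear feature per bit of the encoder, the root mean squared error is within a factor of two of the encoder's in every direction, and this rate cannot be improved. The dimension, the size of the support, and the conditioning of $D$ play no role.

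The essential point is that~\eqref{eq:intro} compares matrices. For the total squared error, which is the trace, it is known that $O(\log M)$ random projections compete with a code~\cite{JM,Bora,Jalal}. A trace bound says little about individual directions. If $D=I$, then $\tr\Sigma(V)\le(1+\gamma)\tr D$ allows a residual variance of order $\gamma d$. When a few informative directions lie among many noisy ones, such a bound is met by extracting nothing at all.

The algorithm behind~\eqref{eq:intro} keeps the number of features fixed. It computes the top eigenvector $\nu$ of $\Sigma(V)$, as GFR does, and then performs the update
\[
V\leftarrow V+\eta\,g\nu^\intercal ,
\]
where $g$ is a vector of $m$ random signs and $\eta$ is a step size. Arbitrarily many directions can thus share the same $m$ features. We call the method \emph{Superposed Functional Reduction} (SFR). To analyze it, we split the feature vector into a part that was predictable at each update and a part that was not. The size of the second part is the average residual variance. We then show that $M$ martingales orthogonal to this part cannot approximate it much better than $M$ fixed points approximate a Gaussian vector in $\bR^m$.

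\begin{remark}
Applying the minimax theorem to weighted trace bounds does not give~\eqref{eq:intro}. It gives a \emph{distribution} over matrices $V$ for which the average of $\Sigma(V)$ is small, and this is a weaker property. For example, if $X$ is uniform on the unit sphere of $\bR^{m+1}$ and $V$ is Gaussian, the average of $\Sigma(V)$ is $I/(m+1)^2$, while every $V$ leaves residual variance at least $1/(m+1)$.
\end{remark}

\subsection{Our contributions}
\begin{itemize}
\item We introduce SFR and prove~\eqref{eq:intro} for all distributions of finite variance. As a consequence, linear features match the residual variance of any autoencoder with a Lipschitz decoder, at the cost of a logarithmic factor in the number of features (Section~\ref{sec:SFR}).
\item We prove a converse that applies to all linear feature extraction methods, and determines the optimal number of features up to an additive $O(\log\log M)$ (Section~\ref{sec:converse}).
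\item We give a version of SFR with an explicit Lipschitz decoder and polynomial sample size and running time. It attains a constant multiple of the residual variance of the best $M$-valued encoder, plus $\epsilon$, with $O(\log(M/\epsilon))$ features (Section~\ref{sec:landmark}).
\item We exhibit one distribution on which PCA, GFR with any function family, feature selection, and Gaussian projections all need exponentially more features than SFR (Section~\ref{sec:comparison}).
\end{itemize}

\section{Notations and Preliminaries}
\subsection{Notations}
Throughout, $X$ is a random vector in $\bR^d$ with $\bE|X|^2<\infty$, where $|\cdot|$ is the Euclidean norm. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $A\preceq B$ means that $B-A$ is positive semidefinite. For a random vector $\xi$ we put $\sS[\xi]=\bE[\xi\xi^\intercal]$. Logarithms are natural, $[n]=\{1,\ldots,n\}$, and $e_1,\ldots,e_d$ is the standard basis.

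\begin{definition}
An \emph{$M$-code} for $X$ is a random vector $\hat X$, jointly distributed with $X$, whose values lie in a set $\{c_1,\ldots,c_M\}\subseteq\bR^d$. Its \emph{error matrix} is $D=\sS[X-\hat X]$.
\end{definition}

We use standard facts about superharmonic functions on $\bR^m$, $m\ge3$. The function $|x-x_0|^{2-m}$ is superharmonic, and so is the minimum of finitely many superharmonic functions. A continuous function is superharmonic if and only if its distributional Laplacian is nonpositive. A function of two vectors is \emph{separately superharmonic} if it is superharmonic in each when the other is fixed.

\subsection{Gram-Schmidt Residuals}
Let $V\in\bR^{m\times d}$, and let $\cF$ be a finite family of square integrable functions of $VX$. The Gram-Schmidt process gives an orthonormal basis $\hat\cF$ of its span, and GFR works with the matrix
\[
\Sigma_\cF(V)=\sS\Big[X-\sum_{f\in\hat\cF}\bE[Xf]f\Big].
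\]
As $\cF$ grows to a complete family (for instance all polynomials, when $X$ is bounded), this matrix decreases to the \emph{residual covariance}
\[
\Sigma(V)=\sS\big[X-\bE[X|VX]\big].
\]
Thus $w^\intercal\Sigma(V)w$ is the least mean squared error of predicting $w^\intercal X$ from the features, and $\Sigma(V)\preceq\sS[X-\psi(VX)]$ for every decoder $\psi$. The \emph{residual variance} is $\|\Sigma(V)\|$. When $V$ is random, these quantities are evaluated with $V$ held fixed and $X$ independent of it.

\section{Superposed Functional Reduction (SFR)}\label{sec:SFR}
SFR is given in Algorithm~\ref{alg:SFR}. As in~\cite{YRS}, expectations are first assumed to be exact; samples are treated in Section~\ref{sec:landmark}. The algorithm receives neither a code nor the number $M$.

\begin{algorithm}[h]
\caption{Superposed Functional Reduction (SFR)}\label{alg:SFR}
\begin{algorithmic}[1]
\STATE \textbf{Input:} The number of features $m$ and the number of iterations $n$.
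\STATE \textbf{Initialize:} $V_0=0\in\bR^{m\times d}$.
\FOR{$j\gets1$ \textbf{to} $n$}
\STATE Let $\nu_j$ be a unit top eigenvector of $\Sigma(V_{j-1})$, chosen by a fixed rule.
\STATE Draw $g_j$ uniformly from $\{\pm1\}^m$, and set $V_j=V_{j-1}+n^{-1/2}g_j\nu_j^\intercal$.
\ENDFOR
\STATE \textbf{Output:} A matrix $V\in\{V_0,\ldots,V_{n-1}\}$ that minimizes $\|\Sigma(V)\|$.
\end{algorithmic}
\end{algorithm}

For $m\ge4$ and $M\ge1$ define
\[
\kappa_0=\frac{m-1}{m-3}\Big(\frac52m^3(m-1)M\Big)^{2/(m-3)},\qquad
\kappa=(7m^4M)^{2/(m-3)}.
\]
Since $(\frac{m-1}{m-3})^{(m-3)/2}\le e$ and $5e/2<7$, we have $\kappa_0<\kappa$.

\begin{theorem}\label{thm:main}
Let $m\ge4$, and let $D$ be the error matrix of any $M$-code for $X$.
\begin{enumerate}
\item[(a)] The output of SFR satisfies $\limsup_{n\to\infty}\bE\|\Sigma(V)\|\le\kappa_0\|D\|$.
\item[(b)] For every positive definite $\bar D\succeq D$ there is $V\in\bR^{m\times d}$ with $\Sigma(V)\preceq\kappa\bar D$.
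\end{enumerate}
\end{theorem}

The proof uses the following inequality. It resembles the rate-distortion bound for a Gaussian vector $A$ and a codebook $B_1,\ldots,B_M$. Here, however, the codebook is built while $A$ is being revealed, and the increments of both may depend on the entire past.

\begin{lemma}\label{lem:martingale}
Fix $m\ge4$, $M\ge1$, and $L<\infty$. There is a sequence $\epsilon_n\to0$, depending only on $m,M,L$, with the following property. Let $(\cG_j)_{j=0}^n$ be a filtration, and suppose that for all $j\in[n]$ and $u\in[M]$:
\begin{itemize}
\item $\alpha_j\in[-L,L]$ is $\cG_j$-measurable and $\bE[\alpha_j|\cG_{j-1}]=0$;
\item $\beta_{j,u}\in[-L,L]$ is $\cG_{j-1}$-measurable;
\item $g_j$ is $\cG_j$-measurable, uniform on $\{\pm1\}^m$, and independent of $(\cG_{j-1},\alpha_j)$.
\end{itemize}
Then $A=n^{-1/2}\sum_j\alpha_jg_j$ and $B_u=n^{-1/2}\sum_j\beta_{j,u}g_j$ satisfy
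\[
\bE|A|^2\le\kappa_0\,\bE\min_{u\in[M]}|A-B_u|^2+\epsilon_n .
\]
\end{lemma}

We prove Lemma~\ref{lem:martingale} by Burkholder's method~\cite{Burk}, using the function constructed next. The construction integrates a simpler function over all scales, a device familiar from~\cite{Os}.

\begin{lemma}\label{lem:function}
Let $m\ge4$, $0<r<1$, and $\Gamma=e^2m(m+2)/2$. There is a continuous $\Phi:\bR^m\times\bR^m\to[0,\infty)$, bounded by a constant multiple of $|a|^2$, such that:
\begin{enumerate}
\item[(a)] $\Phi(a,b)-\Gamma|a|^2$ is separately superharmonic;
\item[(b)] if $|a-b|\le r|a|$, then $\Phi(a,b)\ge\dfrac{3r^{3-m}}{4(m-3)}|a|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:function}]
We start from the quantity that appears in the Green function of the unit ball,
\begin{equation}\label{eq:Q}
Q(a,b)=1-2a^\intercal b+|a|^2|b|^2=|a-b|^2+(1-|a|^2)(1-|b|^2).
\end{equation}
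For $b\ne0$ it equals $|b|^2\big|a-b/|b|^2\big|^2$, and $Q(a,0)=1$. Hence $Q^{(2-m)/2}$ is superharmonic in $a$, and by symmetry in $b$. It follows that
\[
H(a,b)=\max\{Q(a,b),\,|a-b|^2,\,r^2\}^{(2-m)/2}
\]
is bounded, continuous, and separately superharmonic.

Put $\delta=2/m$ and suppose $|a|\le\delta$. If $|b|\le1$ then $Q\ge(1-|a||b|)^2\ge(1-\delta)^2$, and if $|b|\ge1$ then $|a-b|\ge1-\delta$. Therefore
\begin{equation}\label{eq:Hsmall}
H(a,b)\le(1-\delta)^{2-m}=\Big(1+\frac2{m-2}\Big)^{m-2}<e^2\qquad(|a|\le\delta).
\end{equation}
Let $P(a)=e^2|a|^4/\delta^4$, and define
\[
F(a,b)=\begin{cases}\min\{H(a,b),P(a)\}&\text{if }|a|<\delta,\\ H(a,b)&\text{if }|a|\ge\delta,\end{cases}
\qquad
\Phi(a,b)=\int_0^\infty F\Big(\frac a{\sqrt\lambda},\frac b{\sqrt\lambda}\Big)\,d\lambda .
\]
By~\eqref{eq:Hsmall}, $F=H$ in a neighborhood of $\{|a|\ge\delta\}$, so $F$ is continuous. It is also nonnegative and bounded by a constant multiple of $\min\{1,|a|^4\}$. Hence $\Phi$ is bounded by a constant multiple of $|a|^2$, and is continuous by dominated convergence. A change of variable gives $\Phi(ta,tb)=t^2\Phi(a,b)$ for $t>0$.

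\emph{Part (a).} For fixed $a$, the function $F(a,\cdot)$ is superharmonic, and hence so is $\Phi(a,\cdot)$. Now fix $b$. On the ball $|a|<\delta$, the function $F-P=\min\{H-P,0\}$ is superharmonic, because $P$ is convex. In a neighborhood of the complement of this ball, $F=H$ is superharmonic. Since $\Delta|a|^4=4(m+2)|a|^2$, we obtain in the sense of distributions
\[
\Delta_aF\le4e^2(m+2)\delta^{-4}|a|^2\,\mathbf 1\{|a|<\delta\}.
\]
Rescaling, testing against a nonnegative smooth function of compact support, and using Fubini's theorem gives
\[
\Delta_a\Phi\le4e^2(m+2)\delta^{-4}\int_{|a|^2/\delta^2}^\infty\frac{|a|^2}{\lambda^2}\,d\lambda=\frac{4e^2(m+2)}{\delta^2}=2m\Gamma=\Delta_a(\Gamma|a|^2).
\]

\emph{Part (b).} By homogeneity we may assume $|a|=1$ and $|a-b|\le r$, so that $|b|^2\ge1-2r$. Let $\lambda=1+s$ with $0\le s\le3$. Then $|a|/\sqrt\lambda\ge1/2\ge\delta$, so $F=H$ at the point $(a,b)/\sqrt\lambda$. By~\eqref{eq:Q}, the value of $Q$ at this point is
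\[
\frac{|a-b|^2}{\lambda}+\frac{s(1+s-|b|^2)}{\lambda^2}\le r^2+s(s+2r)=(r+s)^2 .
\]
The other two terms in the maximum that defines $H$ are at most $r^2$. Thus
\[
\Phi(a,b)\ge\int_0^3(r+s)^{2-m}ds=\frac{r^{3-m}-(r+3)^{3-m}}{m-3}\ge\frac{3r^{3-m}}{4(m-3)},
\]
where the last step uses $r/(r+3)\le1/4$ and $m\ge4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:martingale}]
Define $r\in(0,1)$ by $r^{m-3}=2/(5m^3(m-1)M)$. Take $\Phi$ from Lemma~\ref{lem:function}, and let $\Psi(a,b)=\Phi(a,b)-\Gamma|a|^2$. We first show that
\begin{equation}\label{eq:super}
\bE\Psi(A,B_u)\le o(1)\qquad(n\to\infty)
\end{equation}
for each $u$, uniformly over all processes allowed in the statement.

For $0<\tau\le1$, let $\Psi_\tau$ be the convolution of $\Psi$ with a smooth probability density supported in the ball of radius $\tau$ about the origin of $\bR^{2m}$. It is smooth and separately superharmonic. We have $|\Psi_\tau|=O(1+|a|^2)$ uniformly in $\tau$, and the third derivatives of $\Psi_\tau$ are $O_\tau(1+|a|^2)$. By Azuma's inequality, all partial sums of $A$ and $B_u$ have fourth moments bounded in terms of $m$ and $L$.

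Expand $\Psi_\tau$ around the $(j-1)$th partial sums, with increment $n^{-1/2}(\alpha_jg_j,\beta_{j,u}g_j)$, and average over $g_j$. The first order term vanishes, and the second order term becomes
\[
\frac1{2n}\Big(\alpha_j^2\Delta_a\Psi_\tau+\beta_{j,u}^2\Delta_b\Psi_\tau+2\alpha_j\beta_{j,u}\sum_{i=1}^m\partial_{a_i}\partial_{b_i}\Psi_\tau\Big).
\]
The first two summands are nonpositive. The third has mean zero, since $\bE[\alpha_j|\cG_{j-1}]=0$ and its other factors are $\cG_{j-1}$-measurable. The remainder has expectation $O_\tau(n^{-3/2})$. Summing over $j$ gives
\[
\bE\Psi_\tau(A,B_u)\le\Psi_\tau(0,0)+O_\tau(n^{-1/2}).
\]
As $\tau\to0$, $\Psi_\tau$ tends to $\Psi$ uniformly on compact sets. Together with the quadratic growth and the fourth moment bound, this shows that $\bE|\Psi_\tau-\Psi|(A,B_u)\to0$, uniformly in $n$ and in the process. Since $\Psi(0,0)=0$, this proves~\eqref{eq:super}.

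By Lemma~\ref{lem:function}(b) and $\Phi\ge0$, we have pointwise
\[
\min_u|A-B_u|^2\ge r^2\Big(|A|^2-\frac{4(m-3)}3r^{m-3}\sum_{u=1}^M\Phi(A,B_u)\Big).
\]
Indeed, if some $B_u$ is within $r|A|$ of $A$ then the right side is nonpositive, and otherwise the left side is at least $r^2|A|^2$. Take expectations, and use~\eqref{eq:super} and $\frac43(m-3)\Gamma\le5m^3$, to get
\[
\bE\min_u|A-B_u|^2\ge r^2(1-5m^3Mr^{m-3})\bE|A|^2-o(1)=r^2\,\frac{m-3}{m-1}\,\bE|A|^2-o(1).
\]
The coefficient of $\bE|A|^2$ is $1/\kappa_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The matrix $\Sigma(V_j)$ conditions only on the current features, whereas the history $V_0X,\ldots,V_jX$ may reveal much more. We therefore redraw the data point at every step, in the spirit of Gy\"ongy's mimicking construction~\cite{Gy}.

The matrix $V_j$ and the vector $\nu_{j+1}$ are functions of $g_1,\ldots,g_j$, so only finitely many matrices can occur. For each such matrix $V$, fix a regular conditional distribution $P_V(\cdot|y)$ of $X$ given $VX=y$. Put $Y_0=0$. At step $j$, draw $X^{(j)}$ from $P_{V_{j-1}}(\cdot|Y_{j-1})$ using fresh randomness, then draw $g_j$ independently, and set $Y_j=V_jX^{(j)}$. Let $\cG_j$ be generated by $X^{(1)},g_1,\ldots,X^{(j)},g_j$.

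We claim that, given $g_1,\ldots,g_{j-1}$, the pair $(X^{(j)},Y_{j-1})$ has the law of $(X,V_{j-1}X)$. This holds for $j=1$ since $V_0=0$. If it holds for $j$, then $X^{(j)}$ has the law of $X$ and is independent of $g_1,\ldots,g_j$. Given these signs, $Y_j$ therefore has the law of $V_jX$, and the claim for $j+1$ follows from the definition of $P_{V_j}$.

In particular $V_{j-1}X^{(j)}=Y_{j-1}$ almost surely, so
\begin{equation}\label{eq:Y}
Y_n=n^{-1/2}\sum_{j=1}^n(\nu_j^\intercal X^{(j)})g_j .
\end{equation}
Moreover, $\bE[X^{(j)}|\cG_{j-1}]$ is the mean of $P_{V_{j-1}}(\cdot|Y_{j-1})$. By the claim and the choice of $\nu_j$,
\begin{equation}\label{eq:innovation}
\bE\big(\nu_j^\intercal(X^{(j)}-\bE[X^{(j)}|\cG_{j-1}])\big)^2=\bE[\nu_j^\intercal\Sigma(V_{j-1})\nu_j]=\bE\|\Sigma(V_{j-1})\| .
\end{equation}
Let $(X,\hat X)$ be the data and its code, independent of the signs. Since $g_j$ is centered and independent of the past, $\bE[V_n^\intercal V_n]=\frac mn\sum_j\bE[\nu_j\nu_j^\intercal]$. Hence
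\begin{equation}\label{eq:code}
\bE\min_u|Y_n-V_nc_u|^2=\bE\min_u|V_n(X-c_u)|^2\le\bE|V_n(X-\hat X)|^2=\frac mn\sum_j\bE[\nu_j^\intercal D\nu_j]\le m\|D\| .
\end{equation}

To obtain bounded increments, fix $T>0$ and let
\[
\bar X^{(j)}=X^{(j)}\mathbf 1\{|X^{(j)}|\le T\},\qquad\mu_j=\bE[\bar X^{(j)}|\cG_{j-1}],\qquad\theta_T^2=\bE[|X|^2\mathbf 1\{|X|>T\}].
\]
Apply Lemma~\ref{lem:martingale} with $L=2T+\max_u|c_u|$ and
\[
\alpha_j=\nu_j^\intercal(\bar X^{(j)}-\mu_j),\qquad\beta_{j,u}=\nu_j^\intercal(c_u-\mu_j).
\]
By~\eqref{eq:Y},
\[
A-B_u=Y_n-V_nc_u-n^{-1/2}\sum_j\nu_j^\intercal(X^{(j)}-\bar X^{(j)})g_j .
\]
The last term does not depend on $u$, and its second moment is at most $m\theta_T^2$. Thus~\eqref{eq:code} gives
$\bE\min_u|A-B_u|^2\le m(\sqrt{\|D\|}+\theta_T)^2$.
On the other hand $\bE|A|^2=\frac mn\sum_j\bE\alpha_j^2$, and $\alpha_j$ is within $\theta_T$ in $L^2$ of the variable squared on the left of~\eqref{eq:innovation}. Lemma~\ref{lem:martingale} and the triangle inequality now yield
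\[
\Big(\frac1n\sum_{j=1}^n\bE\|\Sigma(V_{j-1})\|\Big)^{1/2}\le\Big(\kappa_0\big(\sqrt{\|D\|}+\theta_T\big)^2+\frac{\epsilon_n}m\Big)^{1/2}+\theta_T .
\]
Let $n\to\infty$ and then $T\to\infty$. The result follows since the best iterate is no worse than the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The vector $X'=\bar D^{-1/2}X$ has the $M$-code $\bar D^{-1/2}\hat X$, whose error matrix has norm at most one. By part (a) and $\kappa_0<\kappa$, for large $n$ some output $V'$ of SFR on $X'$ has residual covariance $\Sigma'\preceq\kappa I$. For $V=V'\bar D^{-1/2}$ we have $VX=V'X'$, and so $\Sigma(V)=\bar D^{1/2}\Sigma'\bar D^{1/2}\preceq\kappa\bar D$.
\end{proof}

\begin{remark}
If $D$ is singular, then $m+1$ features give $\Sigma(V)\preceq\kappa D$. To see this, let $\Pi$ be the orthogonal projection on $\ker D$. Then $\Pi X=\Pi\hat X$ takes finitely many values, so it is determined by one generic linear function of it. Apply Theorem~\ref{thm:main}(b) with $\bar D=D+\Pi$ and append this feature. Then $\Sigma(V)=(I-\Pi)\Sigma(V)(I-\Pi)\preceq\kappa D$.
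\end{remark}

\begin{example}
Suppose the data consists of $M$ clusters of arbitrary shapes, weights, and locations, with pooled within-cluster covariance $D$. Discriminant analysis~\cite{Rao} uses up to $M-1$ linear features to retain the cluster means. By Theorem~\ref{thm:main}, $O(\log M)$ features predict every $w^\intercal X$ with mean squared error at most $1.01\,w^\intercal Dw$. This is within one percent of the error obtained from the true cluster label. No separation between the clusters is assumed.
\end{example}

We next compare with encoders that have continuous outputs.

\begin{corollary}\label{cor:autoencoder}
Let $\phi$ be a measurable map from $\bR^d$ to the unit ball of $\bR^k$, let $\psi$ be an $L$-Lipschitz map from this ball to $\bR^d$, and suppose $\|\sS[X-\psi(\phi(X))]\|\le\sigma^2$ with $\sigma>0$. For $0<\gamma\le1$, SFR with
\[
m=O\Big(\frac k\gamma\log\frac{2+L/\sigma}{\gamma}\Big)
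\]
features and sufficiently large $n$ satisfies $\bE\|\Sigma(V)\|\le(1+\gamma)\sigma^2$.
\end{corollary}
\begin{proof}
The unit ball has a $\gamma\sigma/(6L)$-net of size $M\le(1+12L/(\gamma\sigma))^k$. Rounding $\phi(X)$ to the net and applying $\psi$ gives an $M$-code. By the triangle inequality in each direction, $\|D\|\le(1+\gamma/6)^2\sigma^2$. A suitable $m$ of the stated order makes $\kappa\le1+\gamma/3$, and $(1+\gamma/3)(1+\gamma/6)^2\le1+\gamma$. Apply Theorem~\ref{thm:main}(a).
\end{proof}

\section{Optimality of SFR}\label{sec:converse}
No method of linear feature extraction has a substantially better guarantee. The proof uses a random spherical code, as in classical rate-distortion theory.

\begin{theorem}\label{thm:converse}
Let $m\ge2$, $M\ge1$, and let $X$ be uniform on the unit sphere of $\bR^{m+1}$. There is an $M$-code whose error matrix $D$ is a positive multiple of $I$, such that every $V$ with $m$ rows satisfies
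\[
\|\Sigma(V)\|\ge\Big(\frac M{11(m+1)^2}\Big)^{2/m}\|D\| .
\]
\end{theorem}
\begin{proof}
Put $d=m+1$. Given $V$, take a unit vector $w\in\ker V$. Reflection in $w^\perp$ preserves the law of $X$ and fixes $VX$. Hence $\bE[w^\intercal X|VX]=0$ and $\|\Sigma(V)\|\ge1/d$. It remains to find a code for which $D$ is a multiple of $I$ and $\tr D\le(11d^2/M)^{2/m}$; the multiple is positive since $X$ has no atoms. If $M<11d^2$, take $\hat X=0$.

Otherwise let $\ell=\lfloor M/(2d)\rfloor\ge M/(4d)$ and $r=(d/\ell)^{1/m}<1$. Draw $\ell$ independent uniform lines through the origin, and let $s$ be the squared distance from $X$ to the nearest one. A spherical cap has area at least the volume of its base, and the area of the sphere is at most $2d$ times the volume of the unit ball of $\bR^m$. So each line passes within distance $h\le1$ of $X$ with probability at least $h^m/d$. For $t\ge1$ this gives
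\[
\Pr(s>tr^2)\le\exp(-t^{m/2})\le\exp\big(-1-\tfrac m2(t-1)\big).
\]
Encode $X$ by the closer of the two points of norm $\sqrt{1-r^2}$ on the nearest line. The squared error is
\[
s+\big(\sqrt{1-s}-\sqrt{1-r^2}\big)^2\le s+|s-r^2|=r^2+2\max\{s-r^2,0\}.
\]
Its expectation is at most $r^2(1+\frac4{em})\le r^2e^{2/m}\le(11d^2/M)^{2/m}$. Fix lines that achieve this bound, and let $c(X)$ be the resulting $2\ell$-code, with error matrix $D_0$.

Let the orthogonal matrix $U$ cyclically permute an orthonormal eigenbasis of $D_0$, and let $J$ be uniform on $[d]$ and independent of $X$. Then $\hat X=U^Jc(U^{-J}X)$ takes at most $2\ell d\le M$ values. Its error matrix is $\frac1d\sum_jU^jD_0U^{-j}=(\tr D_0/d)I$, as required.
\end{proof}

\begin{corollary}\label{cor:rate}
For $t>1$, let $m^*(M,t)$ be the least $m$ such that, in every dimension, for every $X$ and every $M$-code with $D\succ0$, some $m$ linear features achieve $\Sigma(V)\preceq tD$. As $M\to\infty$,
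\[
m^*(M,t)=\frac{2\log M}{\log t}+O_t(\log\log M).
\]
The same formula holds if only $\|\Sigma(V)\|\le t\|D\|$ is required.
\end{corollary}
\begin{proof}
For either requirement, $(m-3)\log t\ge2\log(7m^4M)$ is sufficient by Theorem~\ref{thm:main}(b), and $m\log t\ge2\log M-2\log(11(m+1)^2)$ is necessary by Theorem~\ref{thm:converse}.
\end{proof}

\section{Landmark SFR}\label{sec:landmark}
We now assume $|X|\le1$ and access to independent samples of $X$ only. Conditional expectations will be replaced by an explicit decoder. Given \emph{landmarks} $c_1,\ldots,c_K$ in the unit ball and $p\ge1$, define
\[
\omega_u(y)=\frac{(1+|y-Vc_u|^2)^{-p-1}}{\sum_{v}(1+|y-Vc_v|^2)^{-p-1}},\qquad
\psi_V(y)=\sum_{u=1}^K\omega_u(y)c_u,\qquad R(V)=\sS[X-\psi_V(VX)].
\]
This is a smoothed form of Shepard's interpolation~\cite{Shep}. For the finite family $\cF=\{\omega_u(VX)\}_{u\in[K]}$ we have $\Sigma(V)\preceq\Sigma_\cF(V)\preceq R(V)$, so a bound on $R(V)$ also bounds the Gram-Schmidt residual. The logarithm of each unnormalized weight has gradient of norm at most $p+1$, and hence $\psi_V$ is $(p+1)$-Lipschitz.

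Given $M$, an integer $q\ge1$, and $\gamma,\epsilon\in(0,\frac12]$, Algorithm~\ref{alg:landmark} uses the parameters
\begin{equation}\label{eq:params}
N=\Big\lceil\frac M{\epsilon^2}\Big\rceil,\quad K=N^q,\quad p=\Big\lceil\frac{\log K}\gamma\Big\rceil,\quad m=\Big\lceil\frac{2p+2}\gamma\Big\rceil,\quad\eta=\frac\epsilon{p^2\sqrt m},\quad n=\Big\lceil\frac{p^4}{\epsilon^3}\Big\rceil .
\end{equation}

\begin{algorithm}[h]
\caption{Landmark SFR}\label{alg:landmark}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Samples of $X$, and the parameters in~\eqref{eq:params}.
\STATE \textbf{Initialize:} Draw $N$ samples. Let $c_1,\ldots,c_K$ be the averages of all ordered $q$-tuples of them, with repetitions allowed. Set $V_0=0$.
\FOR{$j\gets1$ \textbf{to} $n$}
\STATE Compute the empirical version $\hat R_j$ of $R(V_{j-1})$ on $\lceil\epsilon^{-2}\rceil$ fresh samples, and let $\nu_j$ be a unit top eigenvector of $\hat R_j$.
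\STATE Draw $g_j$ uniformly from $\{\pm1\}^m$, and set $V_j=V_{j-1}+\eta g_j\nu_j^\intercal$.
\ENDFOR
\STATE \textbf{Output:} $V=V_J$ for a uniform $J\in\{0,\ldots,n-1\}$, and the decoder $\psi_V$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:landmark}
Suppose $|X|\le1$ almost surely, and let $D$ be the error matrix of any $M$-code for $X$. Landmark SFR returns $m=O(q\gamma^{-2}\log(M/\epsilon))$ features such that
\[
\bE\|R(V)\|\le(1+5\gamma)\Big(1+\frac1q\Big)\|D\|+O(\epsilon),\qquad\bE\|V\|_F^2\le2/\epsilon .
\]
It uses $O(M\epsilon^{-2}+m^4\epsilon^{-5})$ samples, $N^q\cdot\mathrm{poly}(d,m,1/\epsilon)$ arithmetic operations, and $n$ top eigenvector computations. All implied constants are absolute.
\end{theorem}

Taking $q=1$ gives a factor arbitrarily close to $2$ in time nearly linear in $M$. Larger $q$ gives any fixed factor above $1$ in polynomial time. The algorithm never finds a good code or solves a clustering problem. Note also that the number of features is logarithmic in $1/\epsilon$, whereas PCA may need order $1/\epsilon$ features to reach residual variance $\epsilon$ on the unit ball.

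The proof requires two lemmas, which are proved in Appendix~\ref{app:landmark}. The first concerns the soft minimum
\[
\rho(V,x)=\Big(\sum_{u=1}^K\big(1+|V(x-c_u)|^2\big)^{-p}\Big)^{-1/p},
\]
which satisfies $0<\rho(V,x)\le1+\min_u|V(x-c_u)|^2$.

\begin{lemma}\label{lem:drift}
Let $p\ge\max\{1,\log K\}$ and $m\ge2p+2$. For every $V$, every $x$ with $|x|\le1$, every unit vector $\nu$, and $g$ uniform on $\{\pm1\}^m$,
\[
\bE_g\,\rho(V+\eta g\nu^\intercal,x)\ge\rho(V,x)+\eta^2\,\frac{m-2p-2}{K^{1/p}}\big(\nu^\intercal(x-\psi_V(Vx))\big)^2-O(p^2\eta^3m^{3/2}).
\]
\end{lemma}

\begin{lemma}\label{lem:landmarks}
Given the first $N$ samples, one can choose (using auxiliary randomness) a code $\hat X'$ with values among the landmarks, whose error matrix $D'$ satisfies $\bE\|D'\|\le(1+1/q)\|D\|+5\sqrt{M/N}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:landmark}]
Condition on the landmarks and on the code of Lemma~\ref{lem:landmarks}. As in~\eqref{eq:code},
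\[
\bE\rho(V_n,X)\le1+\bE|V_n(X-\hat X')|^2\le1+\eta^2mn\|D'\| .
\]
Every residual $x-\psi_V(Vx)$ has norm at most $2$, so $\bE\|\hat R_j-R(V_{j-1})\|_F\le4\epsilon$. Consequently
\[
\bE[\nu_j^\intercal R(V_{j-1})\nu_j]\ge\bE\|R(V_{j-1})\|-8\epsilon .
\]
By~\eqref{eq:params}, the number $\kappa_1=mK^{1/p}/(m-2p-2)$ is at most $e^\gamma/(1-\gamma)\le1+5\gamma$. Average Lemma~\ref{lem:drift} over $x=X$ and sum over the iterations. Since $\rho>0$, we get
\[
\frac{\eta^2m}{\kappa_1}\sum_{j=1}^n\big(\bE\|R(V_{j-1})\|-8\epsilon\big)\le1+\eta^2mn\|D'\|+O(np^2\eta^3m^{3/2}).
\]
We have $\eta^2mn\ge1/\epsilon$ and $p^2\eta\sqrt m=\epsilon$. Dividing by $\eta^2mn/\kappa_1$ gives $\bE\|R(V)\|\le\kappa_1\|D'\|+O(\epsilon)$, and Lemma~\ref{lem:landmarks} completes the error bound. Finally, $\bE\|V_j\|_F^2=\eta^2mj\le2/\epsilon$. The sample and operation counts follow from~\eqref{eq:params}.
\end{proof}

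\section{Literature review}\label{sec:literature}
GFR~\cite{YRS} is the starting point of this work, and the rule of following the top residual eigenvector is taken from it. Its entropy guarantee builds on the Fourier method of Heidari \emph{et al.}~\cite{Heidari}. Linear encoders with nonlinear decoders are also used in model reduction, where greedy constructions with polynomial decoders appear in~\cite{SP,KPQ}. Aghili \emph{et al.}~\cite{Aghili} prove that linear encoders attain the optimal dimension locally on sufficiently regular solution manifolds. Pottier \emph{et al.}~\cite{Pottier} report experiments in which making the encoder of an autoencoder linear costs little.

The closest general guarantees come from random projections~\cite{JL} and compressed sensing. Wu and Verd\'u~\cite{WV1,WV2} relate the asymptotic number of linear measurements to information dimension. Jalali and Maleki~\cite{JM} turn an arbitrary compression code into a decoder for Gaussian measurements; see also~\cite{RJEP}. For Euclidean error, a loss of order $M^{2/m}$ is already implicit in~\cite[Thm.~1]{JM}. Bora \emph{et al.}~\cite{Bora} treat Lipschitz generative models, which is the Euclidean counterpart of Corollary~\ref{cor:autoencoder}, and Jalal \emph{et al.}~\cite{Jalal} treat arbitrary priors through approximate covering numbers. Makarychev \emph{et al.}~\cite{MMR} show that logarithmically many dimensions preserve the cost of clusterings. These results control the total error, with features that ignore the data. Such features fold the noise of all coordinates onto the signal~\cite{ACE}, and Section~\ref{sec:comparison} shows that Gaussian features do not satisfy~\eqref{eq:intro}. Measurements designed for Gaussian mixtures are studied in~\cite{Renna}, in the limit of low noise.

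Semidefinite bounds on expected posterior covariance appear in the work of Eldan~\cite{Eldan} and of El Alaoui and Montanari~\cite{EAM}. There one observes a noisy linear image of full rank and bounds its mutual information with $X$, whereas our constraint is on the rank. We know of no earlier bound of the form~\eqref{eq:intro}, or of its operator norm version, with $O(\log M)$ features.

Several of our tools have earlier sources. An update that adds a top eigenvector with a random coefficient is used by Shinde \emph{et al.}~\cite{SNS} to store samples from a Frank-Wolfe iterate. Their eigenvectors are determined by the underlying convex program, whereas ours depend on the random matrix itself; this dependence is the reason Lemma~\ref{lem:martingale} is needed. Burkholder's method is applied to conformal martingales in~\cite{BO}. The function $\rho$ is a variant of the $k$-harmonic means objective~\cite{ZHD}, and the averaging in Lemma~\ref{lem:landmarks} is Maurey's empirical method~\cite{Pisier}.

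\section{Comparison with PCA, GFR, and Random Projections}\label{sec:comparison}
Fix $d\ge2$ and numbers $v_1>\cdots>v_{d-1}>\lambda\ge1$. Let $W$ be uniform on the points $\pm\sqrt{(d-1)v_i}\,e_i$, $i\in[d-1]$. Let $\zeta$ be a uniform sign and $G\sim\mathcal N(0,I_d)$, with $W,\zeta,G$ independent, and put
\[
X=W+\sqrt\lambda\,\zeta e_d+G .
\]
Then $X-G$ is an $M$-code with $M=4(d-1)$ and $D=I$. By Theorem~\ref{thm:main}, SFR reaches expected residual variance $1.01$ with $O(\log M)$ features, whatever the value of $\lambda$.

\begin{theorem}\label{thm:separation}
For this distribution:
\begin{enumerate}
\item[(a)] With $m<d$ features, PCA, GFR with any function family allowed in~\cite{YRS}, and every selection of $m$ coordinates leave $\|\Sigma(V)\|\ge\lambda+1$.
\item[(b)] A standard Gaussian matrix with $m\le d/(4\lambda)$ rows, applied to $X$ or to any number of its leading principal components, leaves $\bE\|\Sigma(V)\|\ge\lambda/2-1$.
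\end{enumerate}
\end{theorem}
\begin{proof}
(a) The law of $X$ is invariant under changing the sign of any one coordinate. Hence each coordinate is orthogonal to every square integrable function of the others. The variances are $v_1+1>\cdots>v_{d-1}+1>\lambda+1$, so every unselected coordinate retains variance at least $\lambda+1$. The covariance matrix is diagonal, so PCA selects $X_1,\ldots,X_m$.

The families in~\cite{YRS} contain the features themselves. If GFR has chosen $X_1,\ldots,X_j$ up to signs, its residual vector is therefore $(0,\ldots,0,X_{j+1},\ldots,X_d)$, and it next chooses $\pm X_{j+1}$. By induction GFR also selects coordinates.

(b) If fewer than $d$ principal components are used, the features are independent of $X_d$. Otherwise, fix $V$, let $\Pi$ project on its row space, and put $\theta=|\Pi e_d|^2$. Revealing $W$ can only reduce the error of predicting $X_d$. Since $W$ is independent of $(\zeta,G)$, the relevant observation is then $Y=\Pi(\sqrt\lambda\zeta e_d+G)$. The Gaussian channel bound gives $I(\zeta;Y)\le\lambda\theta/2$, and Pinsker's inequality gives $\bE[\bE[\zeta|Y]^2]\le\lambda\theta$. Thus $\bE[\bE[X_d|Y]^2]\le2\lambda^2\theta+2$, and
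\[
e_d^\intercal\Sigma(V)e_d\ge\lambda-1-2\lambda^2\theta .
\]
The claim follows since $\bE\theta=m/d\le1/(4\lambda)$.
\end{proof}

As $\lambda$ is arbitrary, each of these methods needs $\Omega(M)$ features to guarantee any fixed loss factor.

\section{Discussion and Future Work}
Whatever redundancy an encoder can exploit with a given number of bits can also be exploited by proportionally many linear features, in all directions at once. Corollary~\ref{cor:rate} gives the exact constant of proportionality. The residual eigenvectors used by GFR are enough to achieve it, provided they are superposed.

Some questions remain. The optimal constant is proved with exact conditional expectations and no bound on the number of iterations. Theorem~\ref{thm:landmark} is quantitative, but it uses more features by a factor depending on the target accuracy, and its running time is polynomial in $M$ rather than in $\log M$. It would be useful to close the first gap in general, and the second for structured codes. We also do not know whether the dependence on $L/\sigma$ in Corollary~\ref{cor:autoencoder} can be removed for decoders of bounded polynomial degree. Finally, our results are theoretical, and SFR has yet to be tested on benchmark data.

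\appendices
\section{Proofs of Lemmas~\ref{lem:drift} and~\ref{lem:landmarks}}\label{app:landmark}
\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Put $y_u=V(x-c_u)$ and $t_u=\nu^\intercal(x-c_u)$, so that $|t_u|\le2$. For $h\in\bR$ let
\[
s_u(h)=1+|y_u+ht_ug|^2,\qquad f(h)=\Big(\sum_us_u(h)^{-p}\Big)^{-1/p}=\rho(V+hg\nu^\intercal,x).
\]
Write $\pi_u=(f/s_u)^p$ and $\theta_u=(f/s_u)^{p+1}$, and note that $\sum_u\pi_u=1$. Differentiation gives
\[
f'=\sum_u\theta_us_u',\qquad f''=\sum_u\theta_us_u''+(p+1)\Big(\frac{(f')^2}f-\sum_u\theta_u\frac{(s_u')^2}{s_u}\Big).
\]
At $h=0$ the numbers $s_u$ and $\theta_u$ do not depend on $g$, and
\[
\bE_gs_u'=0,\qquad\bE_g(s_u')^2=4t_u^2|y_u|^2\le4t_u^2s_u,\qquad s_u''=2mt_u^2 .
\]
Hence $\bE_gf'(0)=0$ and $\frac12\bE_gf''(0)\ge(m-2p-2)\sum_u\theta_ut_u^2$. By convexity, $\sum_u\theta_u=\sum_u\pi_u^{1+1/p}\ge K^{-1/p}$. Also $\theta_u/\sum_v\theta_v=\omega_u(Vx)$ at $h=0$. Jensen's inequality therefore gives
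\[
\sum_u\theta_ut_u^2\ge K^{-1/p}\Big(\sum_u\omega_u(Vx)t_u\Big)^2=K^{-1/p}\big(\nu^\intercal(x-\psi_V(Vx))\big)^2 .
\]

By Taylor's theorem, it remains to show that $|f'''(h)|=O(p^2m^{3/2})$ for all $h$. Let $\ell_u=\log s_u$. We have $|s_u'|\le4\sqrt{ms_u}$, $0\le s_u''\le8m$, $s_u'''=0$, and $s_u\ge f$. Hence $|\ell_u^{(i)}|=O((m/f)^{i/2})$ for $i=1,2,3$. With moments taken over $u\sim\pi$,
\begin{align*}
(\log f)'&=\bE_\pi\ell',\qquad(\log f)''=\bE_\pi\ell''-p\var_\pi\ell',\\
(\log f)'''&=\bE_\pi\ell'''-3p\cov_\pi(\ell',\ell'')+p^2\,\bE_\pi(\ell'-\bE_\pi\ell')^3 .
\end{align*}
Thus $|(\log f)^{(i)}|=O(p^{i-1}(m/f)^{i/2})$, and $|f'''|=O(p^2m^{3/2}f^{-1/2})$. Since every $s_u\ge1$, we have $f\ge K^{-1/p}\ge1/e$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:landmarks}]
Let $U\in[M]$ be the index of the value of the given code $\hat X$. Put $p_u=\Pr(U=u)$, discarding indices with $p_u=0$, and let $\mu_u=\bE[X|U=u]$ and $S_u=\cov(X|U=u)$. Then $\sum_up_uS_u\preceq D$. For the analysis only, give each of the $N$ samples a label drawn from the conditional law of $U$ given that sample. Let $N_u$ be the number of samples with label $u$.

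Given $U=u$ and $N_u\ge1$, let $\hat X'$ be the average of $q$ uniform draws from the samples labeled $u$, independent of each other and of $X$. Let $\delta_u$ and $\hat S_u$ be the empirical means of $x-\mu_u$ and of $(x-\mu_u)(x-\mu_u)^\intercal$ over these samples. The error matrix conditioned on $U=u$ is
\[
S_u+\frac1q\hat S_u+\Big(1-\frac1q\Big)\delta_u\delta_u^\intercal\preceq\Big(1+\frac1q\Big)S_u+\xi_uI,\qquad\xi_u=\|\hat S_u-S_u\|_F+|\delta_u|^2 .
\]
Given $U=u$, the second moment of $|X-\mu_u|$ is at most $1$ and its fourth moment is at most $4$. Hence
\[
\bE[\xi_u|N_u]\le\frac2{\sqrt{N_u}}+\frac1{N_u}\le\frac5{\sqrt{N_u+1}} .
\]
If $N_u=0$, let $\hat X'$ be the first landmark and take $\xi_u=4$; the matrix inequality and the final bound on $\xi_u$ still hold. Since $N_u$ is binomial, $\bE[1/(N_u+1)]\le1/(Np_u)$. By Jensen's inequality and the Cauchy-Schwarz inequality,
\[
\bE\|D'\|\le\Big(1+\frac1q\Big)\|D\|+5\sum_u\sqrt{\frac{p_u}N}\le\Big(1+\frac1q\Big)\|D\|+5\sqrt{\frac MN}.\qedhere
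\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{YRS} B. Yaghooti, N. Raviv, and B. Sinopoli, ``Gram-Schmidt methods for unsupervised feature extraction and selection,'' arXiv:2311.09386.
\bibitem{JM} S. Jalali and A. Maleki, ``From compression to compressed sensing,'' arXiv:1212.4210.
\bibitem{Bora} A. Bora, A. Jalal, E. Price, and A. G. Dimakis, ``Compressed sensing using generative models,'' in \emph{Proc. ICML}, 2017.
\bibitem{Jalal} A. Jalal, S. Karmalkar, A. G. Dimakis, and E. Price, ``Instance-optimal compressed sensing via posterior sampling,'' in \emph{Proc. ICML}, 2021.
\bibitem{Burk} D. L. Burkholder, ``Boundary value problems and sharp inequalities for martingale transforms,'' \emph{Ann. Probab.}, vol.~12, 1984.
\bibitem{Os} A. Os\c{e}kowski, \emph{Sharp Martingale and Semimartingale Inequalities}. Birkh\"auser, 2012.
\bibitem{Gy} I. Gy\"ongy, ``Mimicking the one-dimensional marginal distributions of processes having an It\^o differential,'' \emph{Probab. Theory Related Fields}, vol.~71, 1986.
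\bibitem{Rao} C. R. Rao, ``The utilization of multiple measurements in problems of biological classification,'' \emph{J. Roy. Statist. Soc. B}, vol.~10, 1948.
\bibitem{Shep} D. Shepard, ``A two-dimensional interpolation function for irregularly-spaced data,'' in \emph{Proc. ACM National Conf.}, 1968.
\bibitem{Heidari} M. Heidari, J. Sreedharan, G. Shamir, and W. Szpankowski, ``Sufficiently informative and relevant features: An information-theoretic and Fourier-based characterization,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{SP} P. Schwerdtner and B. Peherstorfer, ``Greedy construction of quadratic manifolds for nonlinear dimensionality reduction and nonlinear model reduction,'' arXiv:2403.06732.
\bibitem{KPQ} T. Koike, B. Peherstorfer, and E. Qian, ``Greedy orthogonal polynomial manifolds with Lipschitz control for dimensionality reduction and reduced modeling,'' arXiv:2610.33784.
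\bibitem{Aghili} J. Aghili, H. Ballout, Y. Maday, and C. Prud'homme, ``Nonlinear compressive reduced basis approximation: When Taylor meets Kolmogorov,'' arXiv:2601.13712.
\bibitem{Pottier} L. Pottier, L. Lesueur, and A. Thorin, ``Partially linear autoencoders for manifold learning and dimensionality reduction,'' arXiv:2608.29867.
\bibitem{JL} W. B. Johnson and J. Lindenstrauss, ``Extensions of Lipschitz mappings into a Hilbert space,'' \emph{Contemp. Math.}, vol.~26, 1984.
\bibitem{WV1} Y. Wu and S. Verd\'u, ``R\'enyi information dimension: Fundamental limits of almost lossless analog compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{WV2} Y. Wu and S. Verd\'u, ``Optimal phase transitions in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{RJEP} F. E. Rezagah, S. Jalali, E. Erkip, and H. V. Poor, ``Compression-based compressed sensing,'' arXiv:1601.01654.
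\bibitem{MMR} K. Makarychev, Y. Makarychev, and I. Razenshteyn, ``Performance of Johnson-Lindenstrauss transform for $k$-means and $k$-medians clustering,'' in \emph{Proc. STOC}, 2019.
\bibitem{ACE} E. Arias-Castro and Y. C. Eldar, ``Noise folding in compressed sensing,'' \emph{IEEE Signal Process. Lett.}, vol.~18, 2011.
\bibitem{Renna} F. Renna, R. Calderbank, L. Carin, and M. R. D. Rodrigues, ``Reconstruction of signals drawn from a Gaussian mixture from noisy compressive measurements,'' arXiv:1307.0861.
\bibitem{Eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, vol.~176, 2020.
\bibitem{EAM} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{SNS} N. Shinde, V. Narayanan, and J. Saunderson, ``Memory-efficient structured convex optimization via extreme point sampling,'' arXiv:2006.10945.
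\bibitem{BO} R. Ba\~nuelos and A. Os\c{e}kowski, ``Burkholder inequalities for submartingales, Bessel processes and conformal martingales,'' arXiv:1112.0551.
\bibitem{ZHD} B. Zhang, M. Hsu, and U. Dayal, ``K-harmonic means: A data clustering algorithm,'' Hewlett-Packard Laboratories, Tech. Rep., 1999.
\bibitem{Pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\end{thebibliography}
\end{document}
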